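# Crowd wisdom from correlated evidence by predicting the verdict

Claude

*Autonomous unpublished manuscript*

**The surprisingly popular algorithm answers a single, unverifiable question by comparing how people vote with how they expect others to vote [1]. Its guarantee, like those of its main successors [2,3], requires respondents' evidence to be independent, or nearly so, given the correct answer. Crowds misled by a common source violate this condition, and existing remedies assume a particular form for the shared evidence [4–6]. Here we change what is predicted. Each respondent states her confidence in each answer and predicts the verdict of the procedure itself. The verdict favours answers that are believed more strongly than they are expected to win. For Bayesian respondents with a common prior, finitely many signals and honest confidences, we prove that this circular rule has exactly one equilibrium, for any panel size and any dependence among signals. As a gain parameter grows, the equilibrium verdict matches the log loss of the best additive scoring of private signals that could be designed with full knowledge of the model. In the same limit, it rules out every answer that could safely be ruled out using confidences and beliefs about others' reports, of any depth. In a large crowd whose signals are independent and identically distributed given one of finitely many hidden worlds, it finds the truth whenever some weighted vote could. No procedure based on beliefs of bounded order has this property.**

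Suppose that a large panel must decide whether a painting is authentic. Three worlds are equally likely: the painting is authentic, a skilful forgery, or a crude forgery. Each examiner independently finds it convincing with probability 90%, 60% or 10%, respectively. A convinced examiner has confidence 9/16 in authenticity, votes yes, and predicts 73.75% yes votes. An unconvinced examiner has confidence 1/14, votes no, and predicts 30%.

If the painting is a skilful forgery, yes receives 60% of the votes against an average prediction of 56.25%. The wrong answer is both the most popular and the surprisingly popular one. The panel has enough evidence, since a 60% share identifies the world. The difficulty is that the answer no can be true in two ways, which correlates the examiners' mistakes.

We ask respondent $i$ for two probability vectors. Her confidence $b_i$ gives the probability that each answer is correct. Her prediction $y_i$ is her expectation of the final verdict. The verdict is the probability vector

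$$h(a)\ \propto\ \exp\Big(\kappa\sum_i\big[b_i(a)-y_i(a)\big]\Big),$$

where $\kappa>0$ is the gain. We call this the predicted verdict (PV) algorithm. It takes one round, and a yes/no question requires two numbers per person.

The circularity corrects errors. If the procedure were known to accept skilful forgeries as well as authentic paintings, the two kinds of examiner would predict a yes verdict with probabilities 15/16 and 5/14. Both exceed the corresponding confidences. Every report would then count against authenticity, and the procedure would accept nothing. More generally, a respondent who expects the verdict to err in some direction pushes it the other way.

We show that this feedback makes the panel solve, in equilibrium, a logistic regression of the correct answer on its private signals. The analyst knows neither the signals nor the model, and never learns the answer. With high gain the verdict is minimax optimal among models that share the same confidences and signal distribution (Theorem 3). It is also nearly as accurate as the pooled posterior of any subgroup with conditionally independent evidence, however the other respondents are correlated (Theorem 4). In a large crowd any fixed gain suffices (Theorem 5). A capped version withstands reporting errors and anticipated manipulation, up to a number of manipulators that cannot be improved in the worst case (Theorem 6).

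The closest earlier results elicit predictions of other people's reports. Chen, Mueller-Frank and Pai [2] recover the state in a large crowd under a rank condition and limited correlation, and note that common news sources fall outside their assumptions. Palley and Soll [4] remove shared information in a linear model. Frongillo, Monroe, Neyman and Waggoner [5] aggregate exactly when the target is a sum of independent pieces, using acyclic queries nested as deeply as the panel is large.

Even two conditionally independent forecasters are difficult. Worst-case squared regret is at least 0.0225 with forecasts alone [7], and at least 0.00144 when each also predicts the other's forecast [6]. Kong [6] removes the regret with unboundedly many levels of expectation. Theorem 4 makes it arbitrarily small with two numbers each.

Scoring people against a mechanism's own output appears in self-resolving markets, which rely on conditional independence [8] or on verifiable disclosure of evidence [9]. Our convexity argument has precedents in team theory [10], and our payment resembles the logarithmic market maker [11] and quadratic voting [12]. Equilibrium trading is known to aggregate complex Gaussian information when the outcome is eventually observed [13]. The maximum entropy tools that we use are standard [14–16]. What is new, to our knowledge, is that a single poll can perform this computation with no model and no verification.

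These results concern equilibrium behaviour, and we have not tested them on people. Predicting a verdict that depends on everyone's predictions is harder than predicting a vote, although Theorem 1 shows that no fixed depth of reasoning can replace it. As in [1], confidences are assumed honest. Evidence that leaves no trace in anyone's confidence, such as the parity of two private fair bits, remains out of reach.

## 1 Theory

We first show that beliefs of bounded order can be nearly useless even when a weighted vote would find the truth. We then prove that the PV algorithm has a unique equilibrium. One inequality, Lemma 1, gives its accuracy in three settings: a finite panel, a large crowd, and a crowd with errors and manipulators.

### 1.1 Model

There are $m\ge2$ answers and $N$ respondents. The correct answer is $A$, and $Y\in\mathbb R^m$ is its indicator vector. Respondent $i$ observes a signal $S_i$ from a finite set, and $S=(S_1,\dots,S_N)$. A *model* is any joint distribution $p$ of $(A,S)$. Respondents know it and the analyst does not. Signals and signal profiles of probability zero are discarded. The true confidence of respondent $i$ is $\beta_i=E[Y\mid S_i]$.

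Logarithms are natural, $|\cdot|$ is the Euclidean norm, $H$ is entropy and $D$ is Kullback–Leibler divergence. The *loss* of a random probability vector $h$ is

$$L(h)=E[-\log h(A)].$$

Selecting the largest coordinate of $h$ gives a wrong answer with probability at most $L(h)/\log2$.

In a *hidden-world model*, a world $\theta$ is drawn from a finite set, each world having positive probability. Given $\theta$, the answer and the signals are independent, and each signal has distribution $\mu_\theta$, the world's *coin*. The best possible verdict is $f(\theta)=E[Y\mid\theta]$. The model of [1] is the special case $\theta=A$.

A hidden-world model has *margin* $\gamma>0$ if the world determines the answer, $A=a(\theta)$, and some function $v$ from signals to $[-1,1]^m$ satisfies

$$E\big[v_{a(\theta)}(S_i)-v_a(S_i)\mid\theta\big]\ge2\gamma\qquad\text{for all }\theta\text{ and all }a\ne a(\theta).$$

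In words, some weighted vote finds the truth in a large crowd. Neither $v$ nor $\gamma$ is known to the analyst. This is essentially the feasibility condition for elections of Barelli, Bhattacharya and Siga [17].

For two answers, the separating hyperplane theorem shows that a margin exists exactly when the convex hulls of the yes coins and the no coins are disjoint. This holds for the painting. A margin also exists whenever $\theta=A$ and the coins are distinct, for any numbers of answers and signals. Indeed, $v_a(s)=\mu_a(s)-|\mu_a|^2/2$ gives $E[v_a-v_{a'}\mid A=a]=|\mu_a-\mu_{a'}|^2/2$.

A respondent's belief of order 1 is her confidence. Her belief of order $k+1$ consists of her belief of order $k$ and her conditional distribution over the answer and the others' beliefs of order $k$. A procedure has *order $k$* if its output is a possibly random function of the respondents' beliefs of order $k$. The surprisingly popular algorithm has order 2.

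The following result motivates our algorithm. It uses a familiar kind of chain construction [18,19].

**Theorem 1.** *For every $k$ and $\varepsilon>0$, there is a hidden-world model with two answers and positive margin in which every procedure of order $k$ errs with probability at least $1/2-\varepsilon$, for every $N$.*

*Proof.* Take worlds $\theta_0,\dots,\theta_n$ and signals $s_0,\dots,s_n$, with $n>k$. The answer in $\theta_j$ is yes if and only if $j$ is even. Give probability $1/(2n+1)$ to each world–signal pair $(\theta_j,s_j)$ with $j\le n$ and each pair $(\theta_j,s_{j+1})$ with $j<n$.

The weights $v_{\rm yes}(s_j)=-v_{\rm no}(s_j)=(-1)^j(1-j/(n+1))$ give margin $1/(2n+2)$.

We claim that all signals $s_j$ with $j\ge l$ give the same belief of order $l$. For $l=1$, each gives confidence $1/2$. A respondent with $s_j$, $j\ge l+1$, has confidence $1/2$ and is certain that all signals have index at least $l$. By induction she is certain that everyone has the one common belief of order $l$. This fixes her belief of order $l+1$ and proves the claim.

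The procedure therefore receives the same input in all worlds $\theta_j$ with $j\ge k$. Within these worlds each answer has total probability at least $(n-k)/(2n+1)$, which bounds the error from below. Take $n$ large. ∎

### 1.2 Consistent predictions

Write $\Phi(z)=\log\sum_ae^{z_a}$ and $\sigma=\nabla\Phi$, so that $\sigma(z)_a\propto e^{z_a}$. We allow a cap $B\in(0,\infty]$ on individual influence, and write $[x]_B$ for the vector $x$ with each coordinate clipped to $[-B,B]$. The *ballots*, *score* and *verdict* are

$$g_i=[\kappa(b_i-y_i)]_B,\qquad z=\xi+\sum_ig_i,\qquad h=\sigma(z).$$

Here $\xi$ is any bounded random vector, jointly distributed with $(A,S)$. It represents the ballots of manipulators. Theorem 2 and Lemma 1 allow any $B$ and $\xi$. Theorems 3–5 take $B=\infty$ and $\xi=0$.

Reports are functions of the respondent's signal. They are *consistent* if, for all $i$,

$$b_i=\beta_i,\qquad y_i=E[h\mid S_i].$$

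Respondent $i$ can be paid the bounded amount

$$R_i=\frac{\Phi(z-g_i)-\Phi(z)}{\kappa}-\frac12\Big|b_i-\frac{g_i}{\kappa}\Big|^2,\tag{1}$$

which depends only on reports and accounts for her own influence on the verdict.

**Theorem 2.** *For every model, $\kappa$, $B$ and $\xi$, there is exactly one consistent profile of reports. If confidences are honest and predictions are chosen to maximize the expectation of (1), this profile is a Bayes–Nash equilibrium. Every equilibrium, pure or mixed, has the same ballots and verdict.*

*Proof.* Consider all profiles of functions $g_i(S_i)$ with values in $[-B,B]^m$, and put

$$V(g)=E\big[\Phi(z)-\langle Y,z\rangle\big]+\frac1{2\kappa}\sum_iE|g_i|^2 .$$

The first term is $L(\sigma(z))$, which is convex and nonnegative. Thus $V$ is strictly convex and coercive on a closed convex set of finite dimension, and has a unique minimizer.

The derivative of $V$ with respect to $g_i(s)$ is $p(S_i=s)$ times

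$$E[h\mid S_i=s]-\beta_i(s)+g_i(s)/\kappa .$$

The necessary and sufficient conditions for a minimum over the box are therefore

$$g_i=\big[\kappa(\beta_i-E[h\mid S_i])\big]_B\quad\text{for all }i.\tag{2}$$

The ballots of a consistent profile satisfy (2). Conversely, a solution of (2) gives a consistent profile by setting $y_i=E[h\mid S_i]$. This proves existence and uniqueness.

Now fix any strategies of the other respondents. As a function of her ballot, respondent $i$'s expected payment is a constant minus

$$\frac1\kappa\Big(E[\Phi(z)\mid S_i]-\langle\beta_i,g_i\rangle+\frac{|g_i|^2}{2\kappa}\Big).$$

This expression is strictly convex. Its unique minimizer over the box is characterized by her equation in (2). She can cast that ballot by reporting the corresponding probability vector $E[h\mid S_i]$. Equilibrium ballots are therefore deterministic functions of signals and solve (2), and the consistent profile is an equilibrium. ∎

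For $B=\infty$, consistent predictions are also the limit of a simple adjustment. Starting anywhere, repeatedly replace every $y_i$ by $(1-\rho)y_i+\rho E[h\mid S_i]$, where $0<\rho\le(1+\kappa N/2)^{-1}$. This is gradient descent on $V$ with step $\rho\kappa$, in the norm $(\sum_iE|g_i|^2)^{1/2}$. Since $\|\nabla^2\Phi\|\le1/2$, the Hessian of $V$ lies between $1/\kappa$ and $1/\kappa+N/2$. Each step therefore contracts the distance to equilibrium by a factor $1-\rho$.

### 1.3 The case of a finite panel with arbitrary dependence

The next lemma compares the verdict with any additive rule that has access to the raw signals. It is a form of the oracle inequality for regularized maximum entropy [16]. It applies to arbitrary reports, whose departure from consistency is measured by

$$e_i=(b_i-\beta_i)-(y_i-E[h\mid S_i]).$$

**Lemma 1.** *For any model, any reports, and any functions $u_i(S_i)$ with values in $[-B,B]^m$,*

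$$L(h)\le L\Big(\sigma\big(\xi+\textstyle\sum_iu_i\big)\Big)+\displaystyle\frac1{4\kappa}\sum_iE|u_i|^2+\sum_iE\langle e_i,g_i-u_i\rangle .$$

*For consistent reports the last sum is zero.*

*Proof.* The function $z\mapsto\Phi(z)-\langle Y,z\rangle$ is convex with gradient $\sigma(z)-Y$. Hence the difference between the two losses is at most $\sum_iE\langle Y-h,u_i-g_i\rangle$.

Both $u_i$ and $g_i$ are functions of $S_i$. Conditioning on $S_i$ turns the $i$th term into

$$E\langle\beta_i-E[h\mid S_i],\,u_i-g_i\rangle=E\langle b_i-y_i,\,u_i-g_i\rangle+E\langle e_i,\,g_i-u_i\rangle .$$

The ballot $g_i$ is the projection of $\kappa(b_i-y_i)$ onto the box, so $\langle\kappa(b_i-y_i)-g_i,\,u_i-g_i\rangle\le0$. Therefore

$$\langle b_i-y_i,\,u_i-g_i\rangle\le\frac{\langle g_i,u_i-g_i\rangle}{\kappa}\le\frac{|u_i|^2}{4\kappa}.\qquad∎$$

To identify the best additive rule we use maximum entropy duality [14,15]. We include a proof that covers solutions on the boundary. For every probability vector $q$,

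$$\Phi(z)-\langle q,z\rangle=H(q)+D(q\,\|\,\sigma(z)).\tag{3}$$

**Lemma 2.** *Let $X$ take finitely many values, each with positive probability. Let $f(X)$ be a probability vector, and let $Z$ be a linear space of $\mathbb R^m$-valued functions of $X$. Let $F$ be the set of probability vectors $q(X)$ with $E\langle q-f,z\rangle=0$ for all $z\in Z$. Let $q^*$ be the unique maximizer of $EH(q)$ over $F$, and $H^*$ the maximum. Then:*

*(a) $\inf_{z\in Z}E[\Phi(z)-\langle f,z\rangle]=H^*$.*

*(b) $q^*_a(x)>0$ if and only if $q_a(x)>0$ for some $q\in F$.*

*Proof.* Write $J(z)=E[\Phi(z)-\langle f,z\rangle]$. Replacing $f$ by $q^*$ does not change $J$ on $Z$, so (3) gives $J\ge H^*$.

For the reverse inequality, let $z_n$ minimize $J(z)+E|z|^2/(2n)$ over $Z$, and put $q_n=\sigma(z_n)$. Comparison with $z=0$ gives $E|z_n|^2\le2n\log m$. Optimality gives

$$E\langle q_n-f,z\rangle=-E\langle z_n,z\rangle/n\qquad\text{for all }z\in Z.$$

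The right side tends to zero for each fixed $z$, so every limit point of $q_n$ lies in $F$. Taking $z=z_n$ and using (3),

$$J(z_n)=EH(q_n)+E\langle q_n-f,z_n\rangle\le EH(q_n).$$

Passing to a convergent subsequence proves (a).

For (b), suppose that $q\in F$ and $q_a(x)>0=q_a^*(x)$. Move from $q^*$ to $(1-t)q^*+tq$. This coordinate gains entropy of order $t\log(1/t)$. By concavity, the other coordinates lose at most $O(t)$. For small $t$ this contradicts the maximality of $q^*$. The converse is immediate. ∎

Call two models *compatible* if they have the same distribution of $S$ and the same confidence functions $\beta_i$. Apply Lemma 2 with $X=S$, with $f=E[Y\mid S]$, and with $Z$ the space of sums $\sum_iu_i(S_i)$. The condition $q\in F$ then says that $E[q\mid S_i]=\beta_i$ for all $i$. So $F$ consists of the pooled posteriors of the compatible models.

**Theorem 3.** *Fix any model and any $N$. Let $h^\kappa$ be the verdict under consistent reports with gain $\kappa$.*

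*(a) As $\kappa\to\infty$, $h^\kappa(s)\to q^*(s)$ at every signal profile $s$. The loss tends to $H^*$, which is the infimum of the losses of all additive rules $\sigma(\sum_iu_i(S_i))$.*

*(b) The loss of $h^\kappa$ is the same in all compatible models. No rule, even one that sees the signals, has worst-case loss below $H^*$ over these models.*

*(c) The limit gives answer $a$ probability zero at $s$ if and only if every compatible model does.*

*Proof.* Equation (2) involves only the distribution of $S$ and the confidences. Hence $h^\kappa$ is the same function of $S$ in all compatible models. Its score $z$ lies in $Z$, so in each such model $E\langle Y,z\rangle=E\langle q^*,z\rangle$. By (3),

$$L(h^\kappa)=H^*+E\,D(q^*\,\|\,h^\kappa).$$

For any $\varepsilon>0$, Lemma 2(a) supplies an additive rule with loss at most $H^*+\varepsilon$. Lemma 1 then gives $\limsup_\kappa L(h^\kappa)\le H^*+\varepsilon$. The expected divergence therefore tends to zero, and Pinsker's inequality proves (a).

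In the compatible model whose pooled posterior is $q^*$, the conditional entropy of the answer given $S$ is $H^*$. No rule has smaller loss there, which proves (b). Part (c) is Lemma 2(b). ∎

Part (c) is a completeness statement. Consider any procedure whose inputs are confidences, votes determined by confidences, and beliefs about other reports, nested to any depth. It receives identical inputs in compatible models. If it never excludes the correct answer in any model, then every answer that it excludes is also excluded by the limit of the PV algorithm.

The convergence in Theorem 3 is for a fixed model. The next guarantee is uniform over models.

**Theorem 4.** *Let $G$ be any set of $r\ge1$ respondents whose signals $S_G$ are independent given $A$, not necessarily identically distributed. Make no assumption about the other respondents. For $\kappa\ge2$, consistent reports give*

$$L(h^\kappa)\le H(A\mid S_G)+\frac{3rm\log^2(m\kappa)}{\kappa}.$$

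*Proof.* Put $t=1/\kappa$ and $\Lambda=\log(m\kappa)$. For an answer of probability zero, define $p_i(s\mid a)=p_i(s)$. Smooth the model by setting

$$\tilde p(a)=(1-t)p(a)+t/m,\qquad\tilde p_i(s\mid a)=(1-t)p_i(s\mid a)+tp_i(s),$$

and let $\tilde p(a,s_G)=\tilde p(a)\prod_{i\in G}\tilde p_i(s_i\mid a)$. Then $\tilde p\ge(1-t)^{r+1}p$ pointwise, so

$$D(p\,\|\,\tilde p)\le2(r+1)t\le4rt.$$

By the chain rule for divergence, the posterior computed from $\tilde p$ has loss at most $H(A\mid S_G)+4rt$.

This posterior equals $\sigma(\sum_iu_i)$, where $u_i=0$ outside $G$ and, for $i\in G$,

$$u_i(a)=\log W_{ia}+\frac1r\log\tilde p(a),\qquad W_{ia}=\frac{\tilde p_i(S_i\mid a)}{p_i(S_i)}.$$

We have $W_{ia}\ge t$ and $EW_{ia}=1$. Since $\log^2x\le x$ for $x\ge1$,

$$E\log^2W_{ia}\le\log^2\kappa+1\le2\Lambda^2.$$

Also $|\log\tilde p(a)|\le\Lambda$. Hence $E|u_i|^2\le6m\Lambda^2$.

Lemma 1 bounds the total excess loss by $(4r+1.5\,rm\Lambda^2)/\kappa$. This is at most $3rm\Lambda^2/\kappa$, because $m\Lambda^2\ge2\log^24>8/3$. ∎

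Taking $G$ to be one person shows that the verdict nearly matches the best individual, with an error that depends on neither the model nor $N$. If the whole panel is conditionally independent, the theorem bounds the expected divergence between the exact pooled posterior and the verdict. Pinsker's inequality then shows that worst-case squared regret tends to zero as $\kappa\to\infty$, even for $N=2$.

### 1.4 The case of a large crowd with hidden worlds

We now fix the gain, for example at $\kappa=1$, and let the crowd grow. Apply Lemma 2 with $X=\theta$ and $f=E[Y\mid\theta]$. Let $Z$ consist of the functions $E[v(S_1)\mid\theta]$, for arbitrary $\mathbb R^m$-valued $v$. Then $F$ is the set of $q(\theta)$ with $E[q(\theta)\mid S_1]=\beta_1$. These are the ways of attaching answers to worlds that leave all confidences unchanged.

**Theorem 5.** *Fix a hidden-world model and $\kappa>0$. Let $h_N$ be the verdict of $N$ respondents under consistent reports.*

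*(a) As $N\to\infty$, $E\,D(q^*(\theta)\,\|\,h_N)\to0$ and $L(h_N)\to H^*$.*

*(b) If the coins are linearly independent, the limit $q^*$ is the best possible verdict $f$.*

*(c) If the model has margin $\gamma$, $N\ge2$ and $\log N\le\gamma^2N/2$, then*

$$L(h_N)\le\frac{m-1}N+\frac{m\log^2N}{4\kappa\gamma^2N}.$$

*(d) Suppose that $m=2$ and the world determines the answer. Then $L(h_N)\to0$ if and only if the model has a positive margin.*

*Proof.* (a) For each ballot,

$$E\langle Y,g_i\rangle=E\langle\beta_i,g_i\rangle=E\langle q^*(\theta),g_i\rangle.$$

So (3) gives $L(h_N)=H^*+E\,D(q^*(\theta)\,\|\,h_N)$.

By Lemma 2(a), choose $v$ so that the verdict $\sigma(E[v(S_1)\mid\theta])$ has loss at most $H^*+\varepsilon$. Apply Lemma 1 with $u_i=v(S_i)/N$. By the law of large numbers and bounded convergence, the loss of $\sigma(\sum_iu_i)$ tends to the loss of that verdict. The penalty is $E|v|^2/(4\kappa N)$, which tends to zero. Hence $\limsup L(h_N)\le H^*+\varepsilon$ for every $\varepsilon>0$.

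(b) Any $q\in F$ satisfies $\sum_\theta p(\theta)(q_a(\theta)-f_a(\theta))\mu_\theta=0$ for each $a$. Linear independence forces $q=f$.

(c) Let $v$ witness the margin. For any score $z$,

$$-\log\sigma(z)_A\le\sum_{a\ne A}e^{z_a-z_A}.$$

Given $\theta$ and $a\ne a(\theta)$, the variables $v_a(S_i)-v_A(S_i)$ are independent, lie in $[-2,2]$, and have mean at most $-2\gamma$. Hoeffding's lemma gives, for $t>0$ and any $\xi$ with $\|\xi\|_\infty\le Mt$,

$$L\Big(\sigma\big(\xi+t\textstyle\sum_iv(S_i)\big)\Big)\le(m-1)\exp\big(2Mt-2Nt(\gamma-t)\big).\tag{4}$$

Take $M=0$ and $t=\log N/(\gamma N)\le\gamma/2$. The right side is at most $(m-1)/N$. Lemma 1 with $u_i=tv(S_i)$ adds at most $mNt^2/(4\kappa)$.

(d) A margin suffices by (c). Without one, the convex hulls of the yes coins and the no coins meet. Thus $\sum_\theta c_\theta\mu_\theta=0$ for some nonzero $c$ that is nonpositive on yes worlds and nonnegative on no worlds. For small $t>0$, setting

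$$q_{\rm yes}(\theta)=f_{\rm yes}(\theta)+tc_\theta/p(\theta)$$

defines a member of $F$ with positive entropy. Hence $H^*>0$, and (a) applies. ∎

In particular, the PV algorithm solves the painting problem and every example in Theorem 1. When it remains uncertain in the limit, Lemma 2(b) shows that each answer it retains is possible in some model with the same worlds, coins and confidences.

### 1.5 The case of errors and manipulation

Now add $M$ manipulators to the $N$ sincere respondents and impose a finite cap $B$. The manipulators may collude, and may know the answer and all signals. The cap ensures that $\|\xi\|_\infty\le MB$.

Sincere reports may be any functions of the signals, and private noise with finitely many values can be counted as part of a signal. Their average inconsistency is

$$\eta=\frac1N\sum_iE\|e_i\|_1 .$$

In equilibrium, sincere respondents anticipate the manipulators' strategy, and $\eta=0$. Any failure to anticipate it counts towards $\eta$, as do errors in confidence. Related thresholds have been studied for antagonistic voters [20] and adversarial experts [21] with binary signals.

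**Theorem 6.** *(a) Consider a hidden-world model with margin $\gamma$. Suppose that $\delta=\gamma-M/N>0$ and $B\le\delta/2$. For every strategy of the manipulators,*

$$L(h)\le(m-1)e^{-NB\delta}+\frac{mNB^2}{4\kappa}+2NB\eta .$$

*(b) For every $\gamma\in(0,1)$ there is a model with margin $\gamma$ in which the following holds. If $M>\gamma N$ and the manipulators occupy uniformly random positions in the panel, they can make any procedure err with probability at least*

$$\tfrac12-\tfrac12\exp\big(-2N(M/N-\gamma)^2\big).$$

*Proof.* (a) Apply Lemma 1 with $u_i=Bv(S_i)$. By (4) with $t=B$, the comparison loss is at most

$$(m-1)e^{-2NB(\delta-B)}\le(m-1)e^{-NB\delta}.$$

The other two terms follow from $|u_i|^2\le mB^2$ and $\langle e_i,g_i-u_i\rangle\le2B\|e_i\|_1$.

(b) Let yes and no be equally likely, with coins showing heads with probabilities $(1+\gamma)/2$ and $(1-\gamma)/2$. The margin is $\gamma$. Each manipulator behaves exactly as a sincere respondent would, using a fabricated signal.

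If the answer is yes, all manipulators fabricate tails. If it is no, they mark each sincere tail independently with probability $2\gamma/(1+\gamma)$. If there are $K$ marks, then $\min(K,M)$ manipulators fabricate heads and the rest fabricate tails.

In the no world, $K$ is binomial with parameters $(N,\gamma)$. The number of sincere heads plus $K$ is binomial with parameters $(N,(1+\gamma)/2)$, exactly like the number of heads in the yes world. Given the total number of apparent heads, their positions are uniformly random in both worlds.

The two distributions of apparent signals are therefore within total variation distance $P(K>M)$. By Hoeffding's inequality this is at most $\exp(-2N(M/N-\gamma)^2)$. The error of any procedure is at least half of one minus this distance. ∎

With $\kappa=1$ and $B=N^{-3/4}$, the equilibrium loss tends to zero whenever $\limsup M/N<\gamma$. This choice uses no knowledge of the model, and part (b) shows that the threshold cannot be raised for the class of models with margin $\gamma$.

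Exact equilibrium is not required. For fixed $\kappa$, $\delta$ and $0<\eta<1$, take $B=\log(1/\eta)/(\delta N)$. As $N$ grows, the bound in (a) tends to

$$(m-1)\eta+\frac{2\eta}{\delta}\log\frac1\eta .$$

Small average errors in confidences and predictions thus cause only a small loss, even when they are systematic.
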